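# Well-Definedness of the Local Inexact-Restoration Iteration for Almost Every Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convergence theory of inexact restoration assumes that the iteration can be completed near a critical pair. For problems with locally Lipschitz first derivatives, this assumption is shown to be equivalent to two error bounds, one for the feasible set and one for the set of critical pairs. When the convex constraint set is cone reducible (for example, a box or the semidefinite cone), the second bound is proved to hold at every critical pair for almost every linear perturbation of the objective function. The constraints are not perturbed and no constraint qualification is assumed. For these objective functions, the whole iteration is locally well defined, in the exact form that converges quadratically, if and only if its feasibility phase is. Examples delimit the result.

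**Key words:** Inexact-restoration methods, local convergence, error bounds, degenerate constraints, genericity.

## 1 Introduction

Consider the problem

$$\min f(x) \quad \text{s.t.} \quad h(x)=0,\ \ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives and $\Omega\subset\mathbb R^n$ is closed and convex.

An inexact-restoration (IR) method ([1, 2]) alternates between a feasibility phase, which reduces $\|h\|$, and an optimality phase, which works with the Lagrangian on linearized constraints. Birgin and Martínez ([3]) described one iteration by five inequalities and proved local linear convergence, which becomes R-quadratic when both phases are exact. Their theorems mention no constraint qualification, second-order condition or uniqueness of the solution. They assume instead that the five inequalities *can be satisfied* from every point near a critical pair. Remark 2.2 of [3] indicates that this is so when a suitable Jacobian is nonsingular.

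We ask what this assumption requires of the problem. The feasibility phase involves only the constraints, and IR is typically chosen because a good restoration procedure is at hand. Once that phase can be completed, how much more is needed for the optimality phase?

We prove that, for the usual sets $\Omega$ and almost every objective function, nothing more is needed. The results are the following.

- For any closed convex $\Omega$, the assumption of [3] is equivalent to an error bound for the feasible set together with an error bound for the set of critical pairs (Theorem 2.1).
- Let $\Omega$ be cone reducible, and replace $f(x)$ by $f(x)-\langle v,x\rangle$. For almost every $v$, the second error bound holds at every critical pair, however degenerate the constraints are. The exact iteration is then well defined if and only if the feasibility phase is (Theorem 3.1, the main result). At local minimizers, an explicit subproblem performs the optimality phase (Theorem 4.1).
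- For any closed convex $\Omega$, the exact iteration is well defined near every critical pair for almost every simultaneous perturbation of $f$ and of the right-hand side of the constraints (Theorem 3.2). Perturbing $f$ alone is not enough in this generality.

Izmailov, Kurennoy and Solodov ([4]) obtained local superlinear convergence of IR under uniqueness of the multiplier and second-order sufficiency. Related results for the linearly constrained Lagrangian method with Lipschitz derivatives are in [5]. The use of a primal-dual error bound as a *hypothesis* for fast convergence to nonisolated solutions is well established (see [6, 7, 8]). For twice differentiable nonlinear programs, the bound that we obtain is equivalent to noncriticality of the multiplier ([8]). Sufficient conditions for it in conic programming, combining second-order assumptions with strict complementarity, appear in [9, 10].

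Generic optimality conditions go back to Spingarn and Rockafellar ([11]); see [12] for semidefinite programming. There the constraints are perturbed, which removes their degeneracy. A fixed semialgebraic feasible set is allowed in [13, 14]. When only the objective function is perturbed, the conclusions of those papers concern active manifolds and growth on the feasible set, whereas the results of [14] on multipliers perturb the constraints too. Theorem 3.1 keeps the constraints fixed, covers all the multipliers of a possibly unbounded multiplier set, and needs neither semialgebraicity nor second derivatives. We do not know of an earlier result with these features.

Section 2 contains the characterization by error bounds and Section 3 the generic results. An implementation is given in Section 4, examples in Section 5 and conclusions in Section 6.

## 2 Well-Definedness and Error Bounds

We use the Euclidean norm for vectors. Pairs $w=(x,\lambda)\in\Omega\times\mathbb R^m$ are measured by $\|x\|+\|\lambda\|$. Let $P$ be the projection onto $\Omega$, let $N_\Omega(x)$ be the normal cone, and write $\nabla h=(h')^T$. Define

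$$L(x,\lambda)=f(x)+\langle h(x),\lambda\rangle,\qquad G(x,\lambda)=P(x-\nabla L(x,\lambda))-x,$$

$$R(x,\lambda)=\|h(x)\|+\|G(x,\lambda)\|,$$

where gradients are taken with respect to $x$. The function $R$ is locally Lipschitz and its zeros are the *critical pairs*. We denote the set of critical pairs by $S$ and the feasible set by $F$.

Following [3], the iteration from $(x,\lambda)$ *can be completed* if there are $y,z\in\Omega$ and $\mu\in\mathbb R^m$ with

$$\|h(y)\|\le\theta\|h(x)\|, \tag{2}$$

$$\|y-x\|\le K_1\|h(x)\|, \tag{3}$$

$$\|h'(y)(z-y)\|\le K_2\|G(y,\lambda)\|^2, \tag{4}$$

$$\|P(z-\nabla L(z,\lambda)-\nabla h(y)(\mu-\lambda))-z\|\le\eta\|G(y,\lambda)\|, \tag{5}$$

$$\|z-y\|+\|\mu-\lambda\|\le K_3\|G(y,\lambda)\|. \tag{6}$$

Conditions (2)–(3) form the feasibility phase and (4)–(6) the optimality phase. The new iterate is $(z,\mu)$. We always write $\sigma=\|G(y,\lambda)\|$.

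Fix a critical pair $\bar w=(\bar x,\bar\lambda)$. For $\theta,\eta\in[0,1)$, we say that $W(\theta,\eta)$ holds if there are $K_1,K_2,K_3\ge0$ such that the iteration can be completed from every pair in a neighborhood of $\bar w$ in $\Omega\times\mathbb R^m$. This is the hypothesis of Theorem 2.3 of [3]. The quadratic convergence theorem of [3] assumes $W(0,0)$.

The two error bounds require that, for some $\kappa>0$,

$$\operatorname{dist}(x,F)\le\kappa\|h(x)\|\quad\text{for all }x\in\Omega\text{ near }\bar x, \tag{7}$$

$$\operatorname{dist}(w,S)\le\kappa R(w)\quad\text{for all }w\in\Omega\times\mathbb R^m\text{ near }\bar w. \tag{8}$$

Estimates written with $O(\cdot)$ hold in a sufficiently small neighborhood of $\bar w$. Their constants depend only on the problem, on $\bar w$ and on the fixed algorithmic parameters. Since $\nabla h$ is locally Lipschitz and $P$ is nonexpansive,

$$h(z)=h(y)+h'(y)(z-y)+O(\|z-y\|^2), \tag{9}$$

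$$G(z,\mu)=P(z-\nabla L(z,\lambda)-\nabla h(y)(\mu-\lambda))-z+O(\|z-y\|\,\|\mu-\lambda\|). \tag{10}$$

The first lemma is the contraction argument of [3], arranged to give Q-rates for the iterates.

**Lemma 2.1.** Fix $\tau\in[0,1)$, constants $K_1,K_2,K_3$ and a neighborhood $V$ of $\bar w$. Consider a finite or infinite sequence in which $w_{k+1}$ comes from $w_k$ by (2)–(6), with parameters $\theta_k,\eta_k\le\tau$. If $w_0$ is close enough to $\bar w$, the sequence remains in $V$. If it is also infinite, it converges to some $w_*\in S$, and

$$\|w_k-w_*\|=O(R(w_k)), \tag{11}$$

$$\|w_{k+1}-w_*\|=O\big((\theta_k+\eta_k)\|w_k-w_*\|+\|w_k-w_*\|^2\big). \tag{12}$$

**Proof.** Consider one iteration from $w=(x,\lambda)$ near $\bar w$. By (3), there is a constant $\gamma$ such that $\sigma\le\|G(x,\lambda)\|+\gamma\|h(x)\|$. By (3) and (6), the step has length $O(R(w))$. By (2), (4)–(6), (9) and (10),

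$$\|h(z)\|\le\theta_k\|h(x)\|+O(\sigma^2),\qquad \|G(z,\mu)\|\le\eta_k\sigma+O(\sigma^2). \tag{13}$$

Choose $\tau<\rho'<\rho<1$ and $\omega\ge1$ with $\tau\omega+\gamma\le\rho'\omega$. Put $R_\omega=\omega\|h\|+\|G\|$. In a small ball around $\bar w$ contained in $V$,

$$R_\omega(z,\mu)\le\rho'R_\omega(w)+O(R(w)^2)\le\rho R_\omega(w).$$

So, while the iterates are in this ball, the steps from $w_k$ onward have total length $O(R(w_k))$. By induction, they never leave the ball if $w_0$ is close enough to $\bar w$. This proves convergence to a zero of $R$, and (11). Finally, (12) follows from (11) at $k+1$, from (13), and from $R(w_k)=O(\|w_k-w_*\|)$. □

**Theorem 2.1.** The following statements are equivalent.

(a) $W(\theta,\eta)$ holds for some $\theta,\eta\in[0,1)$.

(b) The error bounds (7) and (8) hold.

(c) For some constants $K_1,\dots,K_4$, the iteration can be completed from every pair near $\bar w$ with $\theta=0$ and $\eta=K_4\sigma$.

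**Proof.** Assume (a). Starting from $x\in\Omega$ close to $\bar x$, repeat the feasibility phase alone. By (2)–(3), the steps have total length at most $K_1\|h(x)\|/(1-\theta)$. Hence the process stays in the region where it is defined and converges to a feasible point. This proves (7).

Now apply Lemma 2.1, with $V$ the neighborhood given by (a). Every $w_0$ near $\bar w$ starts an infinite sequence, and (11) with $k=0$ gives (8).

Assume (b). Let $y$ be a point of $F$ nearest to $x$, and let $(z,\mu)$ be a point of $S$ nearest to $(y,\lambda)$. Then (2), (3) and (6) hold with $\theta=0$ and $K_1=K_3=\kappa$. Since $h(y)=h(z)=0$ and $G(z,\mu)=0$, (9) and (10) show that the left-hand sides of (4) and (5) are $O(\sigma^2)$. This is (c).

Finally, (c) implies (a) because $\sigma\to0$ as $w\to\bar w$. □

**Remark 2.1.** By (12), iterations of type (c) converge Q-quadratically. Thus the hypothesis under which linear convergence is proved in [3] already implies the existence of a quadratically convergent IR iteration. It does not imply $W(0,0)$, as Example 5.1 will show.

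## 3 Almost Every Objective Function

For $v\in\mathbb R^n$, consider

$$\min f_v(x)\equiv f(x)-\langle v,x\rangle\quad\text{s.t.}\quad h(x)=0,\ \ x\in\Omega. \tag{14}$$

From now on, $L$, $G$, $R$ and $W$ refer to the perturbed problem.

A *reduction* of $\Omega$ at a point $x_0\in\Omega$ consists of an open set $U\ni x_0$, a closed convex pointed cone $\mathcal K\subset\mathbb R^q$, and a map $g:U\to\mathbb R^q$ whose derivative is locally Lipschitz and everywhere surjective, such that

$$g(x_0)=0,\qquad \Omega\cap U=\{x\in U\mid g(x)\in\mathcal K\}.$$

We call $\Omega$ *cone reducible* if it has a reduction at each of its points. This is the notion of [15], Section 3.4.4, with slightly less smoothness. It covers polyhedra, Euclidean balls, second-order cones, semidefinite cones and their Cartesian products.

The polar cone $\mathcal K^\circ$ has nonempty interior. By the chain rule for normal cones ([16], Exercise 6.7),

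$$N_\Omega(x)=\{\nabla g(x)\zeta\mid\zeta\in\mathcal K^\circ,\ \langle\zeta,g(x)\rangle=0\},\qquad x\in\Omega\cap U. \tag{15}$$

Spaces of dimension zero are allowed throughout, and conditions on variables in such spaces are void.

**Theorem 3.1.** Assume that $\Omega$ is cone reducible. There is a set $\mathcal E\subset\mathbb R^n$ of Lebesgue measure zero such that, for every $v\notin\mathcal E$ and every critical pair $(\bar x,\bar\lambda)$ of (14), the following hold.

(a) With $\Lambda=\{\lambda\mid R(\bar x,\lambda)=0\}$, for all $(x,\lambda)\in\Omega\times\mathbb R^m$ near $(\bar x,\bar\lambda)$,

$$\|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda)=O(R(x,\lambda)). \tag{16}$$

(b) These statements are equivalent:

- (i) for some $\theta\in[0,1)$ and $K_1$, the feasibility phase can be completed from every $x\in\Omega$ near $\bar x$;
- (ii) the error bound (7) holds;
- (iii) $W(\theta,\eta)$ holds for some $\theta,\eta\in[0,1)$;
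- (iv) $W(0,0)$ holds.

The proof uses three lemmas. The underlying idea is that, for almost every $v$, the constraints that are redundant to first order at $\bar x$ vanish on a subset of density one of the manifold defined by the others. They then contribute no curvature along that manifold, whichever multiplier is used.

We need the following consequence of Rademacher's theorem and the area formula ([17], Chapter 3).

**Property A.** Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ into $\mathbb R^N$, and let $Z$ be a null set. For almost every $u\in\mathbb R^N$, every point of $\Phi^{-1}(u)$ lies outside $Z$, and $\Phi$ is differentiable there with nonsingular derivative.

We also use the Lebesgue density theorem. Recall that, if $0$ is a density point of a set $A$, every unit vector is a limit of vectors $t_j/\|t_j\|$ with $t_j\in A$ and $t_j\to0$.

Given a reduction, write

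$$c=(h,g),\qquad\pi=(\lambda,\zeta),\qquad\mathcal L(x,\pi)=f_v(x)+\langle\pi,c(x)\rangle.$$

**Lemma 3.1.** Assume that $\Omega$ is cone reducible. There is a null set $\mathcal E$ such that, if $v\notin\mathcal E$ and $(\bar x,\bar\lambda)$ is a critical pair of (14), then $\Omega$ has a reduction at $\bar x$ with the following properties.

(a) There is a subvector $c_I$ of $c$, with $r$ components that include all those of $g$, whose gradients at $\bar x$ are linearly independent. Near $\bar x$, the manifold $\{c_I=0\}$ has a $C^1$ parametrization $\psi$ of full rank, defined near $0\in\mathbb R^{n-r}$, with $\psi(0)=\bar x$.

(b) There are $\bar\pi=(\bar\lambda,\bar\zeta)$ and $\hat\pi=(\hat\lambda,\hat\zeta)$ such that $\bar\zeta\in\mathcal K^\circ$, $\hat\zeta\in\operatorname{int}\mathcal K^\circ$ and $\nabla\mathcal L(\bar x,\bar\pi)=\nabla\mathcal L(\bar x,\hat\pi)=0$.

(c) The origin is a density point of $\{t\mid h(\psi(t))=0\}$, and $(\nabla f)\circ\psi$ and $(\nabla c)\circ\psi$ are differentiable there.

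(d) There is a nonsingular matrix $H$, independent of $\pi$, such that, uniformly for $\pi$ in bounded sets,

$$\psi'(t)^T\nabla\mathcal L(\psi(t),\pi)=Ht+o(\|t\|). \tag{17}$$

**Proof.** We first construct a countable family of parametrizations that does not depend on $v$. Let $\Omega_q$ be the set of points of $\Omega$ whose normal cone spans a space of dimension $q$. A reduction at a point of $\Omega_q$ takes values in $\mathbb R^q$ and, by (15), satisfies

$$\Omega_q\cap U=\{x\in U\mid g(x)=0\}.$$

Countably many such sets $U$ cover $\Omega_q$. Hence there is a countable family of reductions that contains a reduction at every point of $\Omega$.

For each reduction in this family, and each subvector $c_I$ of $c$ containing $g$, let $r$ be the number of components of $c_I$. Consider the manifold

$$\{x\in U\mid c_I(x)=0,\ \operatorname{rank}c_I'(x)=r\}.$$

By the implicit function theorem, it is covered by countably many local parametrizations $\psi$, each defined on an open set $B\subset\mathbb R^{n-r}$ and having a locally Lipschitz derivative of full rank. For each of them, define

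$$A=\{t\in B\mid h(\psi(t))=0,\ \operatorname{rank}c'(\psi(t))=r\}.$$

This set is relatively closed in $B$. Every feasible point belongs to one of the countably many sets $\psi(A)$: it suffices to complete the gradients of $g$ to a basis of the span of the gradients of $c$ at that point. Therefore it is enough to construct an exceptional null set for one fixed $\psi$.

For $t\in A$ we can write

$$\nabla c(\psi(t))=\nabla c_I(\psi(t))\,T(t), \tag{18}$$

where $T(t):\mathbb R^{m+q}\to\mathbb R^r$ is linear, surjective and continuous in $t$. Define the locally Lipschitz map

$$\Phi:B\times\mathbb R^r\to\mathbb R^n,\qquad\Phi(t,\alpha)=\nabla f(\psi(t))+\nabla c_I(\psi(t))\alpha.$$

Let $A_0$ consist of the points of $A$ that are not density points of $A$, together with those at which $\psi'$, $(\nabla f)\circ\psi$ or $(\nabla c)\circ\psi$ is not differentiable. Then $Z_1=A_0\times\mathbb R^r$ is null. Let

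$$Z_2=\{(t,\alpha)\mid t\in A,\ \alpha\in T(t)(\mathbb R^m\times\mathcal K^\circ)\setminus T(t)(\mathbb R^m\times\operatorname{int}\mathcal K^\circ)\}.$$

This is the difference of two continuous images of $\sigma$-compact sets, so it is a Borel set. Its section at $t$ lies in the boundary of the open convex set $T(t)(\mathbb R^m\times\operatorname{int}\mathcal K^\circ)$. By Fubini's theorem, $Z_2$ is null. We exclude the null set of values $v$ given by Property A for $\Phi$ and $Z_1\cup Z_2$.

Take any other $v$, and a critical pair with $\bar x\in\psi(A)$. After a translation, $\bar x=\psi(0)$ and $0\in A$. By (15), there is $\bar\zeta\in\mathcal K^\circ$ with $\nabla\mathcal L(\bar x,\bar\pi)=0$. Thus $v=\Phi(0,\bar\alpha)$, where $\bar\alpha=T(0)\bar\pi$. Since $(0,\bar\alpha)\notin Z_2$, we obtain (b). Since $(0,\bar\alpha)\notin Z_1$, we obtain (c).

It remains to prove (d). Differentiating $c_I\circ\psi=0$ gives $\psi'(t)^T\nabla c_I(\psi(t))=0$. By (18), the matrix $\psi'(t)^T\nabla c(\psi(t))$ vanishes on $A$. It is differentiable at the density point $0$, so its derivative there is zero:

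$$\psi'(t)^T\nabla c(\psi(t))=o(\|t\|).$$

Moreover,

$$\psi'(t)^T\nabla f_v(\psi(t))=\psi'(t)^T[\Phi(t,\bar\alpha)-\Phi(0,\bar\alpha)]=Ht+o(\|t\|),$$

with $H=\psi'(0)^T\partial_t\Phi(0,\bar\alpha)$. These two expansions give (17).

If $Hd=0$, then $\partial_t\Phi(0,\bar\alpha)d$ belongs to the kernel of $\psi'(0)^T$. This kernel is the range of $\nabla c_I(\bar x)=\partial_\alpha\Phi(0,\bar\alpha)$. Since $\Phi'(0,\bar\alpha)$ is nonsingular, $d=0$. □

In the next two lemmas, $v\notin\mathcal E$ and the notation is that of Lemma 3.1. Two estimates will be used repeatedly. First, since $c_I'(\bar x)$ is surjective, for each $x$ near $\bar x$ there is $t$ near $0$ with

$$\|x-\psi(t)\|=O(\|c(x)\|). \tag{19}$$

Second, for $x\in\Omega$ near $\bar x$,

$$\|g(x)\|=O\big(\langle-\bar\zeta,g(x)\rangle+\|h(x)\|+\|x-\bar x\|^2\big), \tag{20}$$

where the first term on the right is nonnegative. To see this, fix $\beta>0$ such that $\mathcal K^\circ$ contains the closed ball with center $\hat\zeta$ and radius $\beta$. Since $g(x)\in\mathcal K$,

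$$\beta\|g(x)\|\le\langle-\hat\zeta,g(x)\rangle=\langle-\bar\zeta,g(x)\rangle+\langle\bar\pi-\hat\pi,c(x)\rangle-\langle\bar\lambda-\hat\lambda,h(x)\rangle.$$

The middle term on the right and its gradient vanish at $\bar x$, so that term is $O(\|x-\bar x\|^2)$.

**Lemma 3.2.** The error bound (16) holds.

**Proof.** Write $R=R(x,\lambda)$, $x'=x+G(x,\lambda)$ and $e=x'-\bar x$. By the definition of $G$,

$$x-\nabla L(x,\lambda)-x'\in N_\Omega(x').$$

By (15), this vector equals $\nabla g(x')\zeta$, with $\zeta\in\mathcal K^\circ$ and $\langle\zeta,g(x')\rangle=0$. Since $\nabla g(\bar x)$ is injective, $\zeta\to\bar\zeta$ as $(x,\lambda)\to(\bar x,\bar\lambda)$. With $\pi=(\lambda,\zeta)$, we have

$$h(x')=O(R),\qquad\nabla\mathcal L(x',\pi)=O(R). \tag{21}$$

Now $\langle-\bar\zeta,g(x')\rangle=\langle\zeta-\bar\zeta,g(x')\rangle$. This term can be absorbed into the left-hand side of (20), which gives $c(x')=O(R+\|e\|^2)$. By (19) and (21), there is a small $t$ with

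$$x'-\psi(t)=O(R+\|e\|^2),\qquad\nabla\mathcal L(\psi(t),\pi)=O(R+\|e\|^2).$$

By (17), $t=O(R+\|e\|^2)$. Hence $e=O(R+\|e\|^2)$, and so $e=O(R)$ and $x-\bar x=O(R)$.

It follows from (21) that $\nabla c(\bar x)(\pi-\bar\pi)=\nabla\mathcal L(\bar x,\pi)=O(R)$. By linear algebra, there is $\pi'=(\lambda',\zeta')$ such that $\nabla\mathcal L(\bar x,\pi')=0$ and $\delta=\|\pi'-\pi\|=O(R)$. If $\delta=0$, then $\lambda\in\Lambda$. Otherwise, put

$$\pi^*=(\lambda^*,\zeta^*)=\frac{\beta\pi'+\delta\hat\pi}{\beta+\delta}.$$

Then $\nabla\mathcal L(\bar x,\pi^*)=0$ and

$$(\beta+\delta)\zeta^*=\beta\zeta+\delta\Big[\hat\zeta+\frac\beta\delta(\zeta'-\zeta)\Big]\in\mathcal K^\circ.$$

So $\lambda^*\in\Lambda$, and $\|\lambda^*-\lambda\|=O(\delta)=O(R)$. □

**Lemma 3.3.** There are $K_2,K_3$ such that, for every $(y,\lambda)$ near $(\bar x,\bar\lambda)$ with $y\in F$, conditions (4)–(6) can be satisfied with $\eta=0$.

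**Proof.** If $\sigma=0$, take $(z,\mu)=(y,\lambda)$. Otherwise, by Lemma 3.2, $y-\bar x=O(\sigma)$, and there is $\pi^*=(\lambda^*,\zeta^*)$ in a fixed bounded set with

$$\nabla\mathcal L(\bar x,\pi^*)=0,\qquad\zeta^*\in\mathcal K^\circ,\qquad\lambda^*-\lambda=O(\sigma).$$

Define $\pi_\sigma=(\lambda_\sigma,\zeta_\sigma)=(1-\sigma)\pi^*+\sigma\hat\pi$. Then $\nabla\mathcal L(\bar x,\pi_\sigma)=0$ and $\lambda_\sigma-\lambda=O(\sigma)$. Moreover, $\mathcal K^\circ$ contains the ball with center $\zeta_\sigma$ and radius $\beta\sigma$.

For small $u=(t,\alpha)\in\mathbb R^{n-r}\times\mathbb R^r$, put $z=\psi(t)$, and let $\pi=(\mu,\zeta)$ be obtained by adding $\alpha$ to the components of $\pi_\sigma$ indexed by $I$. We solve for $u$ the equation

$$\nabla\mathcal L(z,\pi)=(\nabla h(z)-\nabla h(y))(\mu-\lambda). \tag{22}$$

By Lemma 3.1(c), the left-hand side equals $Du+o(\|u\|)$, uniformly in $\pi_\sigma$, where

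$$Du=Mt+\nabla c_I(\bar x)\alpha$$

and $M$ is the derivative at $0$ of $t\mapsto\nabla\mathcal L(\psi(t),\pi_\sigma)$. The matrices $M$ are uniformly bounded. By (17), $\psi'(0)^TM=H$, and therefore $t=H^{-1}\psi'(0)^TDu$. Since $\nabla c_I(\bar x)$ is injective, $D$ is invertible and $D^{-1}$ is uniformly bounded.

For $\|u\|\le\sigma$, the right-hand side of (22) is $O(\sigma^2)$. Let $E(u)$ be the left-hand side of (22) minus the right-hand side. There is a constant $C$ such that, for small $\sigma$ and $\|u\|\le\sigma$,

$$\|u-D^{-1}E(u)\|\le\tfrac12\|u\|+C\sigma^2.$$

Brouwer's theorem, applied on the ball of radius $2C\sigma^2$, gives a solution of (22) with $u=O(\sigma^2)$.

For this solution, $g(z)=0$ and $\|\zeta-\zeta_\sigma\|\le\beta\sigma$. Thus $z\in\Omega$ and $\nabla g(z)\zeta\in N_\Omega(z)$. Equation (22) reads

$$\nabla L(z,\lambda)+\nabla h(y)(\mu-\lambda)+\nabla g(z)\zeta=0,$$

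so (5) holds with $\eta=0$. Condition (6) follows from $z-y=O(\sigma)$ and $\mu-\lambda=O(\sigma)$. Finally, $h(y)=0$ and $h(z)=O(\|z-\bar x\|)=O(\sigma^2)$, so (9) gives (4). □

**Proof of Theorem 3.1.** Part (a) is Lemma 3.2. In part (b), (iv) implies (iii) and (iii) implies (i) by definition. The first paragraph of the proof of Theorem 2.1 shows that (i) implies (ii). If (ii) holds, a feasible point $y$ nearest to $x$ satisfies (2)–(3) with $\theta=0$, and Lemma 3.3 gives (iv). □

**Remark 3.1.** The perturbation does not make the constraints regular. Take $f=0$, $\Omega=\mathbb R^2_+$ and $h(x)=x_1-x_2$. Whenever $v_1+v_2<0$, the origin has the interval of multipliers $[v_1,-v_2]$, and strict complementarity fails at its endpoints. Nor does the perturbation make (7) automatic. With $f=0$, $\Omega=\mathbb R_+$ and $h(x)=x^2$, the origin has multipliers for every $v<0$, but (7) fails.

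**Remark 3.2.** For twice continuously differentiable nonlinear programs, part (a) and the equivalence in [8] show that, whatever the constraints, problem (14) has no critical multipliers for almost every $v$.

For a general convex set, we also perturb the right-hand side. The argument is then shorter. A related generic subregularity result for maximal monotone mappings is in [18].

**Theorem 3.2.** Let $\Omega$ be any closed convex set. For almost every $(v,b)\in\mathbb R^n\times\mathbb R^m$, property $W(0,0)$ holds, with $K_2=0$, at every critical pair of

$$\min f_v(x)\quad\text{s.t.}\quad h(x)-b=0,\ \ x\in\Omega.$$

**Proof.** Apply Property A to the locally Lipschitz map

$$\Phi(u,\lambda)=\big(\nabla f(P(u))+\nabla h(P(u))\lambda+u-P(u),\ h(P(u))\big),$$

and take a nonexceptional $(v,b)$. For a critical pair $(\bar x,\bar\lambda)$, put $\bar u=\bar x-\nabla L(\bar x,\bar\lambda)$. Then $P(\bar u)=\bar x$ and $\Phi(\bar u,\bar\lambda)=(v,b)$. So $\Phi'(\bar u,\bar\lambda)$ exists and is nonsingular.

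For $(x,\lambda)$ near $(\bar x,\bar\lambda)$ and $u=x-\nabla L(x,\lambda)$, we have $P(u)=x+G(x,\lambda)$ and $\Phi(u,\lambda)-(v,b)=O(R(x,\lambda))$. Hence

$$\|x-\bar x\|+\|\lambda-\bar\lambda\|=O(R(x,\lambda)). \tag{23}$$

Next, $0\in\operatorname{int}h'(\bar x)(\Omega-\bar x)$. Otherwise, separation would give $p\ne0$ with $-\nabla h(\bar x)p\in N_\Omega(\bar x)$. All the pairs $(\bar x,\bar\lambda+sp)$ with $s\ge0$ would be critical, contradicting (23). By Robinson's stability theorem ([19]), this interiority condition implies (7) for the constraints $h(x)-b=0$, $x\in\Omega$. So the feasibility phase can be completed with $h(y)=b$.

With $z=P(u)$, consider the equation in $(u,\mu)$

$$\Phi(u,\mu)-(v,b)=\big((\nabla h(z)-\nabla h(y))(\mu-\lambda),\ h(z)-h(y)-h'(y)(z-y)\big).$$

By (23) at $(y,\lambda)$, the right-hand side is $O(\sigma^2)$ when $(u,\mu)$ is within distance $\sigma$ of $(\bar u,\bar\lambda)$. The fixed-point argument of Lemma 3.3, with $D=\Phi'(\bar u,\bar\lambda)$, gives a solution within distance $O(\sigma^2)$ of $(\bar u,\bar\lambda)$. The first block of the equation gives (5) with $\eta=0$. The second gives $h'(y)(z-y)=0$. Condition (6) follows from (23). □

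## 4 Implementation

The completions constructed so far use knowledge of the solution. At local minimizers, they can be replaced by the solution of a subproblem over $\Omega$ with a bound on the step. The penalty term below is the dual stabilization of stabilized sequential quadratic programming ([20, 7]), applied to the Lagrangian itself. IR was combined with that stabilization, for the purpose of globalization, in [21].

The parameters are $\theta\in[0,1)$ and $K_1>0$. The current iterate is $(x_k,\lambda_k)$.

**Algorithm 4.1.**

**Step 1.** *Feasibility Phase.* Find $y_k\in\Omega$ that satisfies (2)–(3) for $x=x_k$, and also $\|h(y_k)\|\le\sigma_k^2$, where $\sigma_k=\|G(y_k,\lambda_k)\|$.

**Step 2.** *Stopping Test.* If $\sigma_k=0$, stop at the critical pair $(y_k,\lambda_k)$.

**Step 3.** *Optimality Phase.* Let $x_{k+1}$ be a global minimizer of

$$L(z,\lambda_k)+\frac1{2\sigma_k}\|h'(y_k)(z-y_k)\|^2\quad\text{s.t.}\quad z\in\Omega,\ \ \|z-y_k\|\le\sqrt{\sigma_k}. \tag{24}$$

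Set $\lambda_{k+1}=\lambda_k+h'(y_k)(x_{k+1}-y_k)/\sigma_k$.

In this section, $\Omega$ is cone reducible, $v\notin\mathcal E$, and $(\bar x,\bar\lambda)$ is a critical pair of (14) such that $\bar x$ is a local minimizer.

**Lemma 4.1.** There are $a,\rho>0$ such that, for all $z\in\Omega$ near $\bar x$,

$$L(z,\bar\lambda)+\rho\|h(z)\|^2\ge f_v(\bar x)+a\|z-\bar x\|^2. \tag{25}$$

**Proof.** By (17), $H$ is the derivative at $0$ of the gradient of $t\mapsto\mathcal L(\psi(t),\bar\pi)$. Therefore $H$ is symmetric and

$$\mathcal L(\psi(t),\bar\pi)=f_v(\bar x)+\tfrac12\langle t,Ht\rangle+o(\|t\|^2).$$

When $h(\psi(t))=0$, the point $\psi(t)$ is feasible and the left-hand side equals $f_v(\psi(t))$. By local minimality and Lemma 3.1(c), $H$ is positive semidefinite. Being nonsingular, it is positive definite. So, for some $a>0$ and all small $t$,

$$\mathcal L(\psi(t),\bar\pi)\ge f_v(\bar x)+2a\|\psi(t)-\bar x\|^2.$$

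Put $e=z-\bar x$ and $\omega=\langle-\bar\zeta,g(z)\rangle\ge0$. Choose $t$ for $z$ as in (19), and let $\delta=\|z-\psi(t)\|$. Then $\delta=O(\|e\|)$ and, by (20),

$$\delta=O(\omega+\|h(z)\|+\|e\|^2).$$

On the segment joining $z$ and $\psi(t)$, we have $\nabla\mathcal L(\cdot,\bar\pi)=O(\|e\|)$. Also, $\|\psi(t)-\bar x\|^2\ge\|e\|^2-2\|e\|\delta$. Hence, for some constant $C$,

$$L(z,\bar\lambda)=\mathcal L(z,\bar\pi)+\omega\ge f_v(\bar x)+2a\|e\|^2+\omega-C\|e\|\big(\omega+\|h(z)\|+\|e\|^2\big).$$

For small $e$ and a sufficiently large $\rho$, the subtracted term is at most $\omega+a\|e\|^2+\rho\|h(z)\|^2$. □

**Theorem 4.1.** Under the assumptions of this section, suppose that (7) holds with $\kappa\le K_1$. If $(x_0,\lambda_0)\in\Omega\times\mathbb R^m$ is close enough to $(\bar x,\bar\lambda)$, then Algorithm 4.1 is well defined and its iterations satisfy (2)–(6) with $\eta=0$ and fixed $K_2,K_3$. The algorithm either stops at a critical pair $(\bar x,\lambda_*)$ or converges Q-quadratically to one.

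**Proof.** Consider one iteration from $(x,\lambda)$ near $(\bar x,\bar\lambda)$. A nearest feasible point is admissible in Step 1. Let $y$ be any admissible point, and assume that $\sigma>0$. The feasible set of (24) is nonempty and compact. Let $z$ be a solution, and write

$$e=z-\bar x,\qquad p=h'(y)(z-y)/\sigma,\qquad\mu=\lambda+p,\qquad\varepsilon=\|\lambda-\bar\lambda\|.$$

By (16), $y-\bar x=O(\sigma)$, and there is $\lambda^*\in\Lambda$ with $\lambda-\lambda^*=O(\sigma)$. In particular, $e=O(\sqrt\sigma)$. By (9) and Step 1,

$$h'(y)(\bar x-y)=O(\sigma^2),\qquad h(z)=\sigma p+O(\sigma^2+\|e\|^2). \tag{26}$$

The point $\bar x$ is feasible for (24), with objective value $f_v(\bar x)+O(\sigma^3)$. Comparing with $z$ and using (25), we obtain

$$a\|e\|^2+\tfrac12\sigma\|p\|^2\le\rho\|h(z)\|^2+\varepsilon\|h(z)\|+O(\sigma^3).$$

Substitute (26) and use $\varepsilon\sigma\|p\|\le\sigma\|p\|^2/4+\varepsilon^2\sigma$. For small $\varepsilon$ and $\sigma$, this gives

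$$\tfrac12a\|e\|^2+\tfrac18\sigma\|p\|^2\le\varepsilon^2\sigma+O(\sigma^2).$$

So $\|e\|/\sqrt\sigma$ and $\|p\|$ tend to zero as $(x,\lambda)\to(\bar x,\bar\lambda)$. The step bound in (24) is therefore inactive, and

$$-\nabla L(z,\lambda)-\nabla h(y)p\in N_\Omega(z). \tag{27}$$

This is (5) with $\eta=0$.

The pair $(z,\mu)$ is close to $(\bar x,\bar\lambda)$. By (16), (10) and (26),

$$\|e\|=O\big(\sigma\|p\|+\sigma^2+\|e\|^2+\|e\|\,\|p\|\big).$$

Absorbing the last two terms, we get $\|e\|=O(\sigma\|p\|+\sigma^2)$.

We also have $-\nabla L(\bar x,\lambda^*)\in N_\Omega(\bar x)$. By (27) and the monotonicity of the normal cone,

$$\langle p,h'(y)e\rangle\le\langle\nabla L(\bar x,\lambda^*)-\nabla L(z,\lambda),e\rangle=O(\sigma\|e\|)=O(\sigma^2\|p\|+\sigma^3).$$

By (26), $h'(y)e=\sigma p+O(\sigma^2)$. Thus $\|p\|^2=O(\sigma\|p\|+\sigma^2)$, which gives $p=O(\sigma)$ and $e=O(\sigma^2)$. This proves (4) and (6). It also gives

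$$R(z,\mu)=O(\sigma^2)=O(R(x,\lambda)^2).$$

By Lemma 2.1, all the iterates stay in the neighborhood where these estimates hold. If the algorithm does not stop, they converge to a critical pair $w_*$ and, by (11),

$$\|w_{k+1}-w_*\|=O(R(w_{k+1}))=O(\|w_k-w_*\|^2).$$

By (16), every critical pair near $(\bar x,\bar\lambda)$ has primal part $\bar x$. □

## 5 Examples

**Example 5.1.** *The two error bounds do not imply $W(0,0)$.* Let

$$\Omega=\mathbb R^3,\qquad f(x)=\tfrac12x_1^2,\qquad h(x)=x_3-x_1x_2.$$

Then $G(x,\lambda)=-(x_1-\lambda x_2,\,-\lambda x_1,\,\lambda)$ and $S=\{((0,s,0),0)\mid s\in\mathbb R\}$. Changing $x_3$ proves (7). Near the origin, $\lambda$, $x_1$ and $x_3$ are $O(R(x,\lambda))$, which proves (8).

Start from $x=(\varepsilon,0,0)$ and $\lambda=\varepsilon>0$. By (3), $y=x$, and $\sigma=O(\varepsilon)$. Condition (5) with $\eta=0$ reads

$$z_1-\varepsilon z_2=0,\qquad-\varepsilon z_1-\varepsilon(\mu-\varepsilon)=0,\qquad\mu=0.$$

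Hence $z_2=1$, and (6) fails as $\varepsilon\to0$. The quadratic convergence theorem of [3] does not apply here, although Remark 2.1 provides a Q-quadratically convergent IR iteration. The example also shows that the exceptional set in Theorem 3.1 can be nonempty.

**Example 5.2.** *Cone reducibility cannot be dropped from Theorem 3.1, even for semialgebraic convex problems.* Let

$$\Omega=\{x\in\mathbb R^2\mid x_2\ge|x_1|^{3/2}\},\qquad f=0,\qquad h(x)=x_1.$$

The bound (7) holds with $\kappa=1$. For each $v$ with $v_2<0$, the only critical pair of (14) is $\bar x=0$, $\bar\lambda=v_1$. For $s>0$, take

$$x=(s,s^{3/2}),\qquad\lambda=v_1-\tfrac32|v_2|\sqrt s.$$

Then $G(x,\lambda)=0$ and $R(x,\lambda)=s$, so (8) fails. By Theorem 2.1, $W(\theta,\eta)$ fails for all $\theta,\eta<1$, for every $v$ in an open half-plane.

**Example 5.3.** *The tolerance in (4) cannot be removed from Theorem 3.1, even for polyhedral $\Omega$ and $C^\infty$ data.* Let $C\subset\mathbb R$ be a compact, perfect, nowhere dense set of positive measure. Let $\varphi\ge0$ be a $C^\infty$ function whose zero set is $C$. All the derivatives of $\varphi$ vanish on $C$. Take

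$$\Omega=\mathbb R\times\mathbb R^2_+,\qquad f(x)=\tfrac12x_1^2,\qquad h(x)=x_2+x_3-\varphi(x_1).$$

Adjusting $x_2$ and $x_3$ proves (7) with $\kappa=1$.

Suppose that $v_1\in C$ is not an endpoint of a complementary interval of $C$. Such vectors $v$ form a set of positive measure. The point $\bar x=(v_1,0,0)$ forms a critical pair with any $\bar\lambda\ge\max\{v_2,v_3\}$.

Left endpoints of complementary intervals accumulate at $v_1$ from the right, and $\log\varphi$ tends to $-\infty$ at each of them. So $\varphi'/\varphi$ is unbounded above immediately to the right of each such endpoint. Consequently, there are points $s=v_1+\delta$, with $\delta>0$ arbitrarily small, such that

$$\varphi'(s)>0,\qquad\varphi(s)\le\delta^2\varphi'(s).$$

Start from $x=(s,\varphi(s),0)$ and $\lambda=\bar\lambda$. Then $y=x$ and $\sigma=\delta+o(\delta)$. If $z\in\Omega$ satisfies (4) with $K_2=0$, then

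$$0\le z_2+z_3=\varphi(s)+\varphi'(s)(z_1-s),$$

so $z_1-v_1\ge\delta-\delta^2$. By (6), $z_1-v_1$ and $\mu-\lambda$ are $O(\delta)$. The first component of the vector in (5) therefore has absolute value

$$|z_1-v_1-\lambda\varphi'(z_1)-(\mu-\lambda)\varphi'(s)|\ge\delta-o(\delta).$$

Thus no fixed $\eta<1$ is possible with $K_2=0$.

## 6 Conclusions

The hypothesis of the local theory of inexact restoration amounts to two error bounds. When $\Omega$ is cone reducible, the bound for the critical pairs holds for almost every linear perturbation of the objective function, so only the bound for the feasible set remains. For those objective functions, being able to complete the feasibility phase is necessary and sufficient for the whole local theory to apply, including quadratic convergence. Multipliers may be nonunique and second derivatives need not exist.

The result depends on a feature of the formulation in [3]: the optimality step may leave the linearized constraints by a second-order amount. Without this tolerance, well-definedness can fail for a set of objective functions of positive measure.

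All the results are local, and we give no bound on the constants or on the size of the neighborhoods as functions of $v$. We also do not characterize $W(0,0)$ for the exceptional objective functions. By Example 5.1, such a characterization must involve more than the two error bounds.

## References

[1] MARTÍNEZ, J.M., and PILOTTA, E.A., *Inexact Restoration Algorithms for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 104, pp. 135–163, 2000.

[2] MARTÍNEZ, J.M., *Inexact Restoration Method with Lagrangian Tangent Decrease and New Merit Function for Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 111, pp. 39–58, 2001.

[3] BIRGIN, E.G., and MARTÍNEZ, J.M., *Local Convergence of an Inexact-Restoration Method and Numerical Experiments*, Journal of Optimization Theory and Applications, Vol. 127, pp. 229–247, 2005.

[4] IZMAILOV, A.F., KURENNOY, A.S., and SOLODOV, M.V., *Some Composite-Step Constrained Optimization Methods Interpreted via the Perturbed Sequential Quadratic Programming Framework*, Optimization Methods and Software, Vol. 30, pp. 461–477, 2015.

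[5] IZMAILOV, A.F., and KURENNOY, A.S., *Abstract Newtonian Frameworks and Their Applications*, SIAM Journal on Optimization, Vol. 23, pp. 2369–2396, 2013.

[6] FISCHER, A., *Local Behavior of an Iterative Framework for Generalized Equations with Nonisolated Solutions*, Mathematical Programming, Vol. 94, pp. 91–124, 2002.

[7] FERNÁNDEZ, D., and SOLODOV, M.V., *Stabilized Sequential Quadratic Programming for Optimization and a Stabilized Newton-Type Method for Variational Problems*, Mathematical Programming, Vol. 125, pp. 47–73, 2010.

[8] IZMAILOV, A.F., and SOLODOV, M.V., *Stabilized SQP Revisited*, Mathematical Programming, Vol. 133, pp. 93–120, 2012.

[9] CUI, Y., SUN, D., and TOH, K.-C., *On the Asymptotic Superlinear Convergence of the Augmented Lagrangian Method for Semidefinite Programming with Multiple Solutions*, arXiv:1610.00875, 2016.

[10] MORDUKHOVICH, B.S., and SARABI, M.E., *Criticality of Lagrange Multipliers in Variational Systems*, SIAM Journal on Optimization, Vol. 29, pp. 1524–1557, 2019.

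[11] SPINGARN, J.E., and ROCKAFELLAR, R.T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.

[12] ALIZADEH, F., HAEBERLY, J.-P.A., and OVERTON, M.L., *Complementarity and Nondegeneracy in Semidefinite Programming*, Mathematical Programming, Vol. 77, pp. 111–128, 1997.

[13] BOLTE, J., DANIILIDIS, A., and LEWIS, A.S., *Generic Optimality Conditions for Semialgebraic Convex Programs*, Mathematics of Operations Research, Vol. 36, pp. 55–70, 2011.

[14] DRUSVYATSKIY, D., IOFFE, A.D., and LEWIS, A.S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journal on Optimization, Vol. 26, pp. 513–534, 2016.

[15] BONNANS, J.F., and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, NY, 2000.

[16] ROCKAFELLAR, R.T., and WETS, R.J.-B., *Variational Analysis*, Springer, Berlin, Germany, 1998.

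[17] EVANS, L.C., and GARIEPY, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, Florida, 1992.

[18] ROCKAFELLAR, R.T., *Generic Linear Convergence through Metric Subregularity in a Variable-Metric Extension of the Proximal Point Algorithm*, Computational Optimization and Applications, Vol. 86, pp. 1327–1346, 2023.

[19] ROBINSON, S.M., *Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.

[20] WRIGHT, S.J., *Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution*, Computational Optimization and Applications, Vol. 11, pp. 253–275, 1998.

[21] FERNÁNDEZ, D., PILOTTA, E.A., and TORRES, G.A., *An Inexact Restoration Strategy for the Globalization of the sSQP Method*, Computational Optimization and Applications, Vol. 54, pp. 595–617, 2013.
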